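\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\hZ}{\widehat{Z}}

\title{A Short Convergence Proof of the Distributed Proximal-Correction Algorithm for the Sum of Maximal Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the Proximal-Correction Algorithm of Gong and Zhang, by which the agents of a network find a zero of the sum of their private maximal monotone operators. Their main result is that the algorithm converges for every constant penalty parameter, even if the proximal steps carry summable errors. We give a short, self-contained proof. It rests on one observation: in the ordinary Euclidean norm, an exact step moves any state that is not a fixed point strictly closer to every fixed point. One compactness argument then settles the exact and inexact cases together. We also show that the hypothesis of their linear rate theorem has to be restricted to a subspace, and we prove the rate under the restricted hypothesis, with the original constants, in a weighted norm. A two-agent example shows that these constants fail without the weight.

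\medskip
\noindent{\bf Key Words:} Multi-agent network; maximal monotone operator; Proximal-Correction; P-EXTRA; paracontraction; linear convergence rate.
\end{abstract}

\section{Introduction}
Let $N$ agents be placed at the vertices of a connected undirected graph, and let agent $i$ hold a maximal monotone operator $T_i:\mR^n\rightrightarrows\mR^n$. Communicating only along edges, the agents wish to
\begin{equation}\label{P}
\text{find}\quad z\in\mR^n\quad\text{with}\quad \0\in\sum_{i=1}^N T_i(z).
\end{equation}
Gong and Zhang \cite{GZ} proposed the Proximal-Correction Algorithm for this problem. Their main result is its convergence for every penalty parameter $\alpha>0$, with exact or inexact proximal steps \cite[Theorems 4.2 and 4.3]{GZ}. They complement it with a linear rate \cite[Theorem 4.4]{GZ}. Our purpose is to prove the main result by simpler means.

We first review the available proofs. For subdifferential operators, the exact algorithm is P-EXTRA of Shi, Ling, Wu and Yin \cite{PGEXTRA}, which, like EXTRA \cite{EXTRA}, is analyzed in a norm weighted by the mixing matrix $\tW$. For monotone operators and $\tW=(I+W)/2$, the exact iteration is covered, up to its first step, by Malitsky and Tam \cite[Theorem 4.3]{MT}. They pass to a maximal monotone primal-dual operator, change the inner product, and invoke the convergence theorem of a splitting method. For general $\tW$ one can likewise, in the manner of He and Yuan \cite{HY}, identify a proximal point iteration in a weighted inner product, and leave the convergence argument to Rockafellar's theorem \cite{Roc}. The proof in \cite{GZ} also uses a primal-dual operator. It argues that this operator is maximal, sums the squared residuals, identifies the cluster points by maximality, and compares two cluster points; the argument is then redone for inexact steps. One of its inequalities can fail, as we show in Section 5.

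The proof given here has the following features:
\begin{enumerate}[(1)]
\item the iteration is treated as an explicit continuous map, and distances are Euclidean, so no primal-dual operator, maximality argument or change of inner product is needed;
\item no residuals are summed and no two cluster points are compared, and errors require no separate argument;
\item no convergence theorem is quoted, and the only fact taken from monotone operator theory is the existence of the resolvents, without which the algorithm is undefined.
\end{enumerate}

Several ingredients are borrowed. The auxiliary sequence, the optimality conditions in Lemma \ref{lem_fix}, and the expansion \eqref{eq_expand} are standard in the analysis of EXTRA \cite{EXTRA,PGEXTRA,GZ}. The compactness argument is the classical one for \emph{paracontractions}; see Elsner, Koltracht and Neumann \cite{EKN}. Our contribution is to observe that the iteration is a paracontraction in the Euclidean norm. The closest estimate we know is that of Li and Yan \cite[Lemma 4.3]{LY}, who obtain the weight $(I+\tW)/2$ for EXTRA with smooth functions. Our rate argument follows the idea of \cite[Theorem 2]{Roc}, in a norm that Yuan and Xiao \cite{YX} have used for exact Proximal-Tracking.

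Section 2 fixes the notation and assumptions, and Section 3 recalls the algorithm. Section 4 proves convergence and then treats the rate. Section 5 works out an example, and Section 6 concludes.

\section{Preliminaries}
\subsection{Notions and Notations}
The vectors $z_1,\dots,z_N\in\mR^n$ are stored as the rows of $Z\in\mR^{N\times n}$, and $V\in T(Z)$ means that $v_i\in T_i(z_i)$ for all $i$. Matrices and pairs of matrices carry the Euclidean (Frobenius) inner product and norm. The vector of ones is $\1$, and the symbols $\succ$ and $\succcurlyeq$ include symmetry. For $M\succcurlyeq\0$ we abbreviate $\langle x,Mx\rangle$ to $\|x\|_M^2$.

Fix $\alpha>0$. Minty's theorem \cite{Minty} says that the resolvent $(I+\alpha T_i)^{-1}$ of a maximal monotone operator is single-valued and defined on all of $\mR^n$. Let $J=(I+\alpha T)^{-1}$ apply these resolvents row by row, so that
\begin{equation}\label{eq_res}
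Z=J(X)\quad\Longleftrightarrow\quad X-Z\in\alpha T(Z).
\end{equation}
By \eqref{eq_res}, the monotonicity of $T$ reads
\begin{equation}\label{eq_firm}
\|J(X)-J(X')\|^2\le\langle J(X)-J(X'),X-X'\rangle .
\end{equation}
In particular, $J$ is nonexpansive.

\subsection{Assumptions}
\begin{ass}\label{ass_1}
The operators $T_1,\dots,T_N$ are maximal monotone, and \eqref{P} has a solution.
\end{ass}
\begin{ass}[mixing matrices]\label{ass_2}
The matrices $W,\tW\in\mR^{N\times N}$ satisfy
\[
\tW\1=\1,\qquad {\rm null}\{\tW-W\}={\rm span}\{\1\},\qquad \tW\succ\0,\qquad (I+W)/2\succcurlyeq\tW\succcurlyeq W.
\]
\end{ass}
These conditions are contained in Assumptions 1 and 2 of \cite{GZ}. We do not need the condition imposed there on the domains of the $T_i$. The sparsity of $W$ and $\tW$ matters only for distributed implementation.

\section{Description of Algorithm}
\subsection{Proximal-Correction Algorithm}
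Choose any $Z^0$ and set $\hZ^0=WZ^0$. For $k\ge0$, the algorithm computes
\begin{subequations}\label{alg}
\begin{align}
Z^{k+1}&=J(\hZ^k)+E^k,\label{alg_a}\\
V^{k+1}&=(\hZ^k-Z^{k+1})/\alpha,\label{alg_b}\\
\hZ^{k+1}&=(I+W)Z^{k+1}-\tW Z^k+\alpha V^{k+1}.\label{alg_c}
\end{align}
\end{subequations}
Here $E^k$ is the error made in the proximal step. The case $E^k\equiv\0$ is \cite[Algorithm 3.1]{GZ}.

\subsection{Inexact Computation of the Proximal Step}
Let $\{\varepsilon_k\}$ and $\{\delta_k\}$ be nonnegative and summable, and put $S^k=T(Z^{k+1})+(Z^{k+1}-\hZ^k)/\alpha$. Following \cite{Roc}, the inexact algorithm of \cite{GZ} imposes one of these criteria for $k\ge1$:
\begin{align*}
&({\rm A1})\ \ \|E^k\|\le\varepsilon_k, &&({\rm A2})\ \ \alpha\,{\rm dist}(\0,S^k)\le\varepsilon_k,\\
&({\rm B1})\ \ \|E^k\|\le\delta_k\|Z^{k+1}-Z^k\|, &&({\rm B2})\ \ \alpha\,{\rm dist}(\0,S^k)\le\delta_k\|Z^{k+1}-Z^k\|.
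\end{align*}
For any $s\in S^k$ we have $Z^{k+1}=J(\hZ^k+\alpha s)$ by \eqref{eq_res}, and so $\|E^k\|\le\alpha\|s\|$. Hence (A2) implies (A1), and (B2) implies (B1).

\section{Convergence Analysis}
We first write \eqref{alg} as the iteration of a map $F$. We then describe the fixed points of $F$ (Lemma \ref{lem_fix}), show that $F$ moves every other point closer to them (Proposition \ref{propo_key}), and deduce convergence (Theorem \ref{thm_main}).

Put $C=\tW-W$ and $B=\sqrt C$. Assumption \ref{ass_2} gives
\begin{equation}\label{eq_mat}
\tW+C\preccurlyeq I,\qquad {\rm null}\{B\}={\rm span}\{\1\}.
\end{equation}
Let $Y^k=\sum_{t=0}^kBZ^t$ and $\xi^k=(Z^k,Y^k)$. By \eqref{alg_b} and \eqref{alg_c}, the matrix $\hZ^k-\tW Z^k$ changes by $-CZ^{k+1}$ from step $k$ to step $k+1$. It starts at $-CZ^0$, so
\begin{equation}\label{eq_hat}
\hZ^k=\tW Z^k-BY^k .
\end{equation}
Therefore $\xi^{k+1}=F(\xi^k)+e^k$, where $e^k=(E^k,BE^k)$ and $F$ is the continuous map
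\begin{equation}\label{eq_F}
F(Z,Y)=(Z^+,Y^+),\qquad Z^+=J(\tW Z-BY),\qquad Y^+=Y+BZ^+ .
\end{equation}

\begin{lem}\label{lem_fix}
A pair $(Z,Y)$ is a fixed point of $F$ if and only if
\begin{equation}\label{eq_fix}
Z=\1z^\top\ \text{ for some } z\in\mR^n,\qquad\text{and}\qquad -BY\in\alpha T(Z).
\end{equation}
The vectors $z$ that occur in this way are exactly the solutions to \eqref{P}.
\end{lem}
\begin{proof}
The fixed point equations are $BZ=\0$ and $Z=J(\tW Z-BY)$. The first says that $Z=\1z^\top$. Then $\tW Z=Z$, and by \eqref{eq_res} the second says that $-BY\in\alpha T(Z)$. Since the range of $B$ is $\1^\perp$, the matrices $-BY$ are exactly those whose rows sum to zero. Thus a suitable $Y$ exists if and only if $\0\in\sum_iT_i(z)$.
\end{proof}

\begin{propo}\label{propo_key}
Let $\xi^*=(Z^*,Y^*)$ be a fixed point of $F$. For every $\xi=(Z,Y)$,
\begin{equation}\label{eq_key}
\|F(\xi)-\xi^*\|^2\le\|\xi-\xi^*\|^2-\|BZ\|^2-\|Z-Z^+\|_{\tW}^2 .
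\end{equation}
Hence $\|F(\xi)-\xi^*\|\le\|\xi-\xi^*\|$, with equality only if $F(\xi)=\xi$.
\end{propo}
\begin{proof}
Write $\xi-\xi^*=(x,y)$ and $F(\xi)-\xi^*=(x^+,y^+)$. From \eqref{eq_firm} and $y^+=y+Bx^+$ we get
\[
\|x^+\|^2\le\langle x^+,\tW x-By\rangle,\qquad
\|y^+\|^2=\|y\|^2+2\langle x^+,By\rangle+\|x^+\|_C^2 .
\]
Add twice the first relation to the second. The terms containing $By$ cancel, which leaves
\begin{align}
2\|x^+\|^2+\|y^+\|^2&\le\|y\|^2+2\langle x^+,\tW x\rangle+\|x^+\|_C^2\notag\\
&=\|y\|^2+\|x\|_{\tW}^2-\|x-x^+\|_{\tW}^2+\|x^+\|_{\tW+C}^2 .\label{eq_expand}
\end{align}
By \eqref{eq_mat}, $\|x^+\|_{\tW+C}^2\le\|x^+\|^2$ and $\|x\|_{\tW}^2\le\|x\|^2-\|Bx\|^2$. As $Bx=BZ$ and $x-x^+=Z-Z^+$, this proves \eqref{eq_key}. If the two distances are equal, then $BZ=\0$ and, since $\tW\succ\0$, also $Z^+=Z$. Thus $Y^+=Y$ as well.
\end{proof}

\subsection*{Convergence of the Exact and Inexact Algorithms}
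The next theorem contains both Theorem 4.2 and Theorem 4.3 of \cite{GZ}.

\begin{thm}\label{thm_main}
Let Assumptions \ref{ass_1} and \ref{ass_2} hold, and let $\alpha>0$ be arbitrary. Suppose that $\sum_k\|E^k\|<\infty$, as is the case for the exact algorithm and under {\rm(A1)} or {\rm(A2)}. Then there is a solution $z^\infty$ to \eqref{P} such that, for every $i$, the sequence $\{z_i^k\}$ converges to $z^\infty$ and the sequence $\{v_i^k\}$ converges to an element of $T_i(z^\infty)$.
\end{thm}
\begin{proof}
{\bf Step 1:} Let $\xi^*$ be any fixed point of $F$; one exists by Lemma \ref{lem_fix}. Put $r_k=\|\xi^k-\xi^*\|$. By Proposition \ref{propo_key},
\begin{equation}\label{eq_squeeze}
r_{k+1}-\|e^k\|\le\|F(\xi^k)-\xi^*\|\le r_k .
\end{equation}
So the finite quantities $r_k+\sum_{t\ge k}\|e^t\|$ are nonincreasing, and $r_k$ has a finite limit $r$.

{\bf Step 2:} The bounded sequence $\{\xi^k\}$ has a subsequence converging to some $\xi^\infty=(Z^\infty,Y^\infty)$. Along this subsequence, \eqref{eq_squeeze} gives $\|F(\xi^\infty)-\xi^*\|=r=\|\xi^\infty-\xi^*\|$. By Proposition \ref{propo_key}, $\xi^\infty$ is a fixed point. We may therefore take $\xi^*=\xi^\infty$ in Step 1, and then $r=0$. Thus $\xi^k\to\xi^\infty$.

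{\bf Step 3:} By Lemma \ref{lem_fix}, $Z^\infty=\1(z^\infty)^\top$ for a solution $z^\infty$. By \eqref{alg_b} and \eqref{eq_hat},
\[
\alpha V^{k+1}=\tW Z^k-BY^k-Z^{k+1}\longrightarrow-BY^\infty\in\alpha T(Z^\infty).\qedhere
\]
\end{proof}

This completes the proof of the main result.

\subsection*{Convergence Rate}
The rate in \cite[Theorem 4.4]{GZ} is stated in terms of
\[
\Phi(Z,Y)=\big(\alpha T(Z)+BY,\,-BZ\big),\qquad P={\rm diag}(I-C,\,I),
\]
and the spectral radius $\rho\ge1$ of $I+C$. By \eqref{eq_fix}, the zeros of $\Phi$ are the fixed points of $F$. By \eqref{eq_mat}, $\0\prec P\preccurlyeq I$, and the factor $\|P\|$ appearing in \cite{GZ} equals $1$.

That theorem assumes that $\Phi^{-1}$ is Lipschitz continuous at $\0$, which by definition requires $\Phi$ to have exactly one zero. This never happens, because $\Phi(Z,Y+\1c^\top)=\Phi(Z,Y)$ for all $c\in\mR^n$. Read literally, the theorem is therefore vacuously true. To give it content, we impose the condition only on the subspace
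\[
H_0=\{(Z,Y):\1^\top Y=\0\},
\]
which contains every $\xi^k$ and every $F(\xi^k)$.

\begin{ass}\label{ass_3}
The operator $\Phi$ has exactly one zero $\xi^*$ in $H_0$. Moreover, there are $a\ge0$ and $\tau>0$ such that $\|\xi-\xi^*\|\le a\|w\|$ whenever $\xi\in H_0$, $w\in\Phi(\xi)$ and $\|w\|\le\tau$.
\end{ass}

\begin{thm}\label{thm_rate}
Under Assumptions \ref{ass_1} and \ref{ass_2} and criterion {\rm(B1)} or {\rm(B2)}, the conclusions of Theorem \ref{thm_main} hold for every $\alpha>0$. If Assumption \ref{ass_3} also holds, then $z^\infty$ is the only solution to \eqref{P}, $\xi^\infty=\xi^*$, and for all large $k$,
\begin{equation}\label{eq_rate}
\|\xi^{k+1}-\xi^\infty\|_P\le\theta_k\|\xi^k-\xi^\infty\|_P,\qquad
\theta_k=\frac{\mu+\rho\delta_k}{1-\rho\delta_k},\qquad \mu=\frac{a}{\sqrt{a^2+1}} .
\end{equation}
Since $\theta_k\to\mu<1$, every $\{z_i^k\}$ converges to $z^\infty$ at a linear rate.
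\end{thm}
\begin{proof}
{\bf Step 1:} Let $r_k$ be the distance from $\xi^k$ to some fixed point. By (B1),
\begin{equation}\label{eq_err}
\|e^k\|\le\rho\|E^k\|\le\rho\delta_k(r_{k+1}+r_k).
\end{equation}
With \eqref{eq_squeeze}, this gives $r_{k+1}\le r_k(1+\rho\delta_k)/(1-\rho\delta_k)$ for large $k$. Since $\sum_k\delta_k<\infty$, the sequence $\{r_k\}$ is bounded. Hence $\sum_k\|E^k\|<\infty$, and Theorem \ref{thm_main} applies.

Now let Assumption \ref{ass_3} hold. The limit $\xi^\infty$ is a zero of $\Phi$ in $H_0$, so it equals $\xi^*$. Every solution to \eqref{P} yields a zero in $H_0$, by Lemma \ref{lem_fix} and a shift of $Y$ by some $\1c^\top$. Hence the solution is unique.

{\bf Step 2:} Use the notation of Proposition \ref{propo_key} with $\xi=\xi^k$, and put
\[
D=I-\tW-C\succcurlyeq\0,\qquad u=x-x^+,\qquad h=\tW u-Dx^+=\tW Z^k-(I-C)Z^+ .
\]
By \eqref{eq_res} and \eqref{eq_F}, the pair $w=(h,-BZ^+)$ belongs to $\Phi(F(\xi^k))$. Let $\lambda>0$ be the least eigenvalue of $\tW$, and let $s=\|u-h\|$. Expanding the squares and using $\tW+D+C=I$, we find
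\[
\|u\|_{\tW}^2+\|x^+\|_D^2-\|h\|^2=\|u-h\|_{\tW}^2+\|x^++h\|_D^2+\|h\|_C^2\ge\lambda s^2 .
\]
Write $d_k=\|\xi^k-\xi^*\|_P$ and $f=\|F(\xi^k)-\xi^*\|_P$, and define $t\ge0$ by
\[
t^2=f^2+\|w\|^2=\|x^+\|^2+\|y^+\|^2+\|h\|^2 .
\]
Then \eqref{eq_expand} gives
\begin{equation}\label{eq_ts}
t^2+\lambda s^2\le\|x^+\|^2+\|y^+\|^2+\|u\|_{\tW}^2+\|x^+\|_D^2\le\|x\|_{\tW}^2+\|y\|^2\le d_k^2 .
\end{equation}

{\bf Step 3:} For large $k$ we have $\|w\|\le d_k\le\tau$. Assumption \ref{ass_3} then gives $f\le a\|w\|$, that is, $f\le\mu t$. Criterion (B1) gives $\|E^k\|\le\delta_k(\|u\|+\|E^k\|)$, and $\|u\|\le t+s$. So $\|E^k\|\le\gamma_k(t+s)$, where $\gamma_k=\delta_k/(1-\delta_k)$. Since $\|e^k\|_P=\|E^k\|$, the Cauchy--Schwarz inequality and \eqref{eq_ts} yield
\[
d_{k+1}\le f+\|E^k\|\le(\mu+\gamma_k)t+\gamma_ks\le\sqrt{(\mu+\gamma_k)^2+\gamma_k^2/\lambda}\;d_k .
\]
If $a>0$, then eventually $\gamma_k\le2\lambda\mu^2$, and the square root is at most
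\[
\mu+\gamma_k+\mu\gamma_k=\frac{\mu+\delta_k}{1-\delta_k}\le\theta_k .
\]
If $a=0$, then $f=0$ and $d_{k+1}=\|E^k\|=\|Z^{k+1}-Z^*\|$ for all large $k$. In this case (B1) eventually gives $d_{k+1}\le\delta_k(d_{k+1}+d_k)$, which again implies \eqref{eq_rate}.
\end{proof}

\begin{rem}
The constants in \eqref{eq_rate} are those of \cite{GZ}, but the norm there is Euclidean. One can keep the Euclidean norm by enlarging $a$. Indeed, $w$ is linear in $(Z^k,Z^+)$ and vanishes when $BZ^k=\0$ and $Z^+=Z^k$. Hence
\[
\|w\|^2\le\kappa^2\big(\|BZ^k\|^2+\|Z^k-Z^+\|_{\tW}^2\big)
\]
for a constant $\kappa$ depending only on $W$ and $\tW$. For $g=\|F(\xi^k)-\xi^*\|$ and large $k$, Assumption \ref{ass_3} and \eqref{eq_key} give $g^2\le\kappa^2a^2(r_k^2-g^2)$. Together with $r_{k+1}\le g+\|e^k\|$ and \eqref{eq_err}, this proves \eqref{eq_rate} in the Euclidean norm with $\kappa a$ in place of $a$.
\end{rem}

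\section{Numerical Example}
The following example, computed exactly, satisfies Assumption \ref{ass_3} and explains our two departures from \cite{GZ}. Take $N=2$, $n=1$, $\alpha=1$, $W=\frac12\1\1^\top$ and $\tW=(I+W)/2$. Let $T_1$ be the normal cone operator of $\{0\}$, and let $T_2=0$. With $q=(-1,1)^\top/\sqrt2$, we have $B=qq^\top/\sqrt2$.

The points of $H_0$ in the domain of $\Phi$ are $\xi=((0,\zeta)^\top,\beta q)$ with $\zeta,\beta\in\mR$, and
\[
\Phi(\xi)=\big\{\big((\sigma,\beta/2)^\top,\,-(\zeta/2)q\big):\sigma\in\mR\big\}.
\]
Thus Assumption \ref{ass_3} holds with $\xi^*=\0$ and $a=2$, so that $\mu^2=4/5$. The exact algorithm is
\[
\begin{bmatrix}\zeta_{k+1}\\ \beta_{k+1}\end{bmatrix}
=M\begin{bmatrix}\zeta_k\\ \beta_k\end{bmatrix},\qquad
M=\begin{bmatrix}3/4&-1/2\\ 3/8&3/4\end{bmatrix}.
\]
From $Z^0=(0,4)^\top$, the pairs $(\zeta_k,\beta_k)$ for $k=0,1,2,3$ are
\[
(4,2),\qquad(2,3),\qquad(0,3),\qquad(-3/2,\,9/4).
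\]
The eigenvalues of $M$ are $\frac{\sqrt3}{2}e^{\pm\mathrm{i}\pi/6}$, so $M^6=-\frac{27}{64}I$. Consequently,
\[
\|\xi^{k+1}\|^2/\|\xi^k\|^2=13/16>\mu^2\qquad\text{for } k=2,8,14,\dots
\]
Hence \eqref{eq_rate}, with the same constants, is false in the Euclidean norm.

The example also bears on the derivation of \cite[(4.9)]{GZ}. There the inequality $\langle P(\xi^{k+1}-\xi^*),\omega^{k+1}\rangle\ge0$, where $\omega^{k}=(\alpha V^{k}+BY^{k},-BZ^{k})$, is inferred from monotonicity and $P\succ\0$. Here
\[
P\xi^1=\big((1/2,3/2)^\top,\,3q\big),\qquad \omega^1=\big((1/2,3/2)^\top,\,-q\big),
\]
and the inner product is $-1/2$. Theorem \ref{thm_main} shows that the convergence statements of \cite{GZ} are nevertheless correct.

\section{Conclusions}
The Proximal-Correction iteration is a paracontraction in the Euclidean norm. This follows from one use of monotonicity and the inequality $\tW+C\preccurlyeq I$, and it gives convergence for every penalty parameter and all summable errors. The same computation gives the linear rate, once the Lipschitz condition is placed on the subspace containing the iterates. The argument uses compactness, so it is specific to the finite-dimensional setting of \eqref{P}.

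\end{document}
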